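# A sharp Jacobi theorem for scalar linear quadratic stochastic Volterra games with controlled diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-sum linear quadratic (LQ) stochastic Volterra game has an open-loop saddle point exactly when a convexity-concavity condition and a range condition both hold. We ask whether the first condition implies the second at every later initial time.

We consider scalar games with deterministic coefficients in which both players control the diffusion, the drift and diffusion share a kernel of order $(t-s)^{\beta-1/2}$, $0<\beta<1$, and a strict Legendre condition holds at the terminal time. The controls may also enter the drift if $\beta<1/2$ or if the game is a differential game. There is no terminal cost when $\beta<1/2$.

The answer is yes if the control weights are $\beta$-Hölder with pointwise Hölder constants below an explicit threshold. It can be no if the threshold is attained at a single time. The proof leads to a Loewner equation with memory. For $\beta=1/2$ the normalized threshold is Lind's constant $4$, and we find its analogue for every $\beta$ in closed form.

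*Keywords:* stochastic integral games, open-loop saddle points, Jacobi's theorem, fractional kernels, Riccati–Volterra equations, Loewner equation

## 1 Introduction

Quadratic games for deterministic Volterra equations were studied by You [16]. Wang and Shi [15] introduced the stochastic version, building on the Hilbert space methods of Mou and Yong [9] and Chen and Yong [2]. They showed that a saddle point exists if and only if two conditions hold. First, the cost must be convex in the control of Player 1 and concave in that of Player 2. Second, a vector determined by the free term must lie in the range of the game operator $\Theta$.

The range condition is the solvability of a coupled forward-backward stochastic Volterra integral equation (FBSVIE). Its general solvability is left open in [15], and Theorems 5.3 and 5.4 there assume solvability of a reduced equation in addition to convexity-concavity.

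In this paper we ask how far the range condition is an independent requirement.

> If the game is convex-concave on $[0,T]$, must the game on every shorter interval $[\tau,T]$ have a saddle point for every free term?

In the calculus of variations the corresponding fact is Jacobi's theorem. Under the strict Legendre condition, a second variation that is nonnegative on an interval is coercive on every shorter one [4, Chapter 5]. No quantitative regularity of the weight enters that theorem. We show that it does enter when the diffusion is controlled.

Our games are scalar, with deterministic coefficients and a common kernel of order $(t-s)^{\beta-1/2}$. Both players control the diffusion. The precise assumptions are (H1)–(H3) below. Put

$$
\gamma=\frac{\Gamma(1-\beta)}{\Gamma(1+\beta)},\qquad
x_\beta=\begin{cases}2\cos\frac{\pi\beta}{2}-1,&\beta\le\frac12,\\[2pt] 2\sin\frac{\pi\beta}{2}+1,&\beta>\frac12,\end{cases}
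\qquad L_\beta=\sqrt\gamma\,\Big|x_\beta-\frac1{x_\beta}\Big| .\tag{1}
$$

The answer is yes if the pointwise $\beta$-Hölder constant of each weight $R_{ii}$ is everywhere less than $L_\beta|\Lambda_i|$, where $\Lambda_i$ is an explicit combination of the coefficients. A single critical initial time then separates the games with no saddle point from those with a unique saddle point for every free term (Theorem 5.2). For every $\beta$, the conclusion can fail if equality holds at one time (Theorem 5.3).

The closest work in LQ theory concerns the two ends of this implication. For differential games, Sun [12] showed that convexity-concavity is necessary for finite upper and lower values, and that its uniform version gives a saddle point. For one player, uniform convexity is equivalent to strongly regular solvability of a Riccati equation. This is due to Sun, Li and Yong [13] for differential equations and to Hamaguchi and Wang [5] for Volterra equations with singular kernels. Nonnegative weights are treated in [1, 14], and degenerate differential problems in [17]. To our knowledge, the passage from convexity to uniform convexity on shorter intervals has not been studied for controlled diffusions.

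Our proof shows that, up to a more regular term, the effective control weight $H$ of each player satisfies

$$
H(s)+\frac1{\Gamma(2\beta)}\int_s^T(t-s)^{2\beta-1}\frac{\omega(t)^2}{H(t)}\,dt=\rho(s),\tag{2}
$$

where $\rho$ and $\omega$ are normalized forms of $R_{ii}$ and $\Lambda_i$. For $\beta=1/2$ and $\omega^2=2$, this is the real chordal Loewner equation for $H-\rho$, driven by $-\rho$. Jacobi's theorem can fail only if $H$ vanishes at an interior time, that is, if the solution collides with the driving function.

Following Marshall and Rohde [8], Lind [7, Lemma 1] proved that such a collision requires a Hölder constant of at least $4=\sqrt2L_{1/2}$. A pointwise form is in [18, Lemma 2.4]. Thus the case $\beta=1/2$ of our collision theorem, Theorem 4.1, is known. The link with LQ theory was suggested by the Fock space models of Loewner chains in [3, 6].

For $\beta\ne1/2$, memory couples the two sides of a collision. We treat this coupling by averaging over scales. For $\beta<1/2$ the memory term has an unfavourable sign, and we also need a maximum principle for a scale integral of the solution. We do not treat vector states, random coefficients, or controlled drift with $\beta>1/2$.

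Section 2 formulates the game. Section 3 describes coercivity through a Riccati–Volterra system. Section 4 studies equation (2). Section 5 proves the Jacobi theorem and its sharpness.

## 2 Problem formulation and preliminaries

Let $W$ be a scalar Brownian motion with augmented filtration $(\mathcal F_t)$. Let $L^2_{\mathcal F}[\tau,T]$ be the space of square integrable progressive processes, with norm $\|\cdot\|$. Fix $\beta\in(0,1)$ and write

$$
\alpha=2\beta,\qquad \beta_0=\min\{\beta,\tfrac12\},\qquad \iota=\mathbf 1_{\{\beta=1/2\}},\qquad k_\beta(x)=\frac{x^{\beta-1/2}}{\sqrt{\Gamma(\alpha)}} .
$$

Let $K(t,s)=k_\beta(t-s)\ell(t,s)$, where $\ell\in C^1([0,T]^2)$ and $\ell(t,t)=1$. The game on $[\tau,T]$ has the state equation

$$
\begin{aligned}
X(t)=\varphi(t)&+\int_\tau^tK(t,s)\,(aX+b_1u_1+b_2u_2)(s)\,ds\\
&+\int_\tau^tK(t,s)\,(cX+d_1u_1+d_2u_2)(s)\,dW(s).
\end{aligned}\tag{3}
$$

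Player 1 minimizes, and Player 2 maximizes,

$$
E\int_\tau^T\big[QX^2+2X\,S\cdot u+Ru\cdot u\big]dt+G\,EX(T)^2 .\tag{4}
$$

Here $u=(u_1,u_2)$, $S=(S_1,S_2)$, and $R=(R_{ij})$ is symmetric. The controls and the free term $\varphi$ belong to $L^2_{\mathcal F}[\tau,T]$. If $G\neq0$, the free term includes a square integrable terminal value $\varphi(T)$. We assume the following.

**(H1)** The coefficients are deterministic. The functions $a,c,b_i,d_i$ are Lipschitz, and $d_1,d_2$ do not vanish. The functions $Q,S,R$ are continuous, and $R_{11},R_{22}\in C^\beta[0,T]$. If $\beta<1/2$, then $G=0$.

**(H2)** At least one of the following holds: (i) $\beta<1/2$; (ii) $b_1=b_2=0$; (iii) $\beta=1/2$ and $\ell\equiv1$.

**(H3)** $R_{11}(T)+\iota Gd_1(T)^2>0>R_{22}(T)+\iota Gd_2(T)^2$.

Case (iii) is the scalar differential game, and (H3) is the strict Legendre condition at $T$. We write $[f]_\beta$ for the Hölder seminorm and set

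$$
|f|_\beta(t)=\limsup_{s\to t}\frac{|f(s)-f(t)|}{|s-t|^\beta},\qquad
\Lambda_i=S_id_i-cR_{ii}-\iota\,\frac{b_iR_{ii}}{d_i}.
$$

The threshold condition is

$$
|R_{ii}|_\beta(t)<L_\beta|\Lambda_i(t)|,\qquad t\in[0,T],\quad i=1,2.\tag{5}
$$

For Lipschitz weights it says only that $\Lambda_1$ and $\Lambda_2$ do not vanish.

**Lemma 2.1.** *Let $g_1,g_2$ be deterministic kernels with $|g_j(t,s)|\le C_1(t-s)^{\beta_0-1/2}$, and let*
$$\mathcal Vv(t)=\int_\tau^tg_1(t,s)v(s)\,ds+\int_\tau^tg_2(t,s)v(s)\,dW(s).$$
*On an interval of length $h$, the norm of $\mathcal V$ is $O(h^{\beta_0})$. Moreover, $I+\mathcal V$ is invertible on $L^2_{\mathcal F}[\tau,T]$, and its inverse is bounded in terms of $C_1,\beta,T$.*

**Proof.** We have $E|\mathcal Vv(t)|^2\le C\int_\tau^t(t-s)^{2\beta_0-1}Ev(s)^2ds$. This gives the first assertion. It also shows that $\mathcal V$ has norm $O(\lambda^{-\beta_0})$ for the weight $e^{-\lambda t}$, so the Neumann series converges for large $\lambda$. $\Box$

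Thus (3) is well posed, and (4) equals $\langle\Theta^\tau u,u\rangle+2\langle\Theta_1^\tau\varphi,u\rangle$ plus a term independent of $u$. The operators are bounded, and $\Theta^\tau=(\Theta^\tau_{ij})$ is self-adjoint. For $\tau>\tau_0$, the form of $\Theta^\tau$ is the restriction of that of $\Theta^{\tau_0}$ to controls vanishing before $\tau$. The following criterion holds for every quadratic functional of this form on a Hilbert space.

**Proposition 2.1** ([9], [15, Proposition 3.1]). *A pair $\hat u$ is a saddle point if and only if $\Theta^\tau_{11}\ge0$, $\Theta^\tau_{22}\le0$ and $\Theta^\tau\hat u+\Theta_1^\tau\varphi=0$.*

We now put each diagonal block in a normal form. Fix $i$, and read $\pm$ as $+$ for $i=1$ and $-$ for $i=2$. Set $\varphi$ and the other control equal to zero, and define

$$
v=cX+d_iu_i,\quad b=\frac{b_i}{d_i},\quad a_0=a-bc,\quad \rho=\pm\frac{R_{ii}}{d_i^2},\quad \sigma=\pm\frac{S_id_i-cR_{ii}}{d_i^2},\quad G_0=\pm G .
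$$

**Lemma 2.2.** *The map $u_i\mapsto v$ is an isomorphism of $L^2_{\mathcal F}[\tau,T]$, and $\pm\langle\Theta^\tau_{ii}u_i,u_i\rangle=J_\tau(v)$, where*

$$
\begin{gathered}
J_\tau(v)=E\int_\tau^T[\rho v^2+2\sigma Xv+qX^2]\,dt+G_0EX(T)^2,\\
X(t)=\int_\tau^tk(t,s)\,dM(s),\qquad dM=bv\,ds+v\,dW .
\end{gathered}\tag{6}
$$

*Here $q$ is continuous, $k$ is locally Lipschitz for $s<t$, and*

$$
|k(t,s)-k_\beta(t-s)|+(t-s)\big|\partial_s[k(t,s)-k_\beta(t-s)]\big|\le C(t-s)^{\min\{2\beta,\,\beta+1/2\}} .\tag{7}
$$

**Proof.** The state equation becomes $X(t)=\int_\tau^tK(t,s)[a_0X\,ds+dM]$. By Lemma 2.1, both $u_i\mapsto v$ and $v\mapsto(v-cX)/d_i$ are bounded. Substitution in (4) gives the cost in (6).

Iteration and the stochastic Fubini theorem give $k=\sum_{n\ge0}K_n$, where $K_0=K$ and
$$K_n(t,s)=\int_s^tK(t,r)a_0(r)K_{n-1}(r,s)\,dr.$$
Write each integration variable as $s+x(t-s)$. Then $K_n=(t-s)^{(n+1)(\beta+1/2)-1}\psi_n(t,s)$, where the Lipschitz norm of $\psi_n$ is at most $C^{n+1}/\Gamma((n+1)(\beta+\frac12))$. Summing over $n\ge1$ and using $\ell(t,t)=1$ gives (7). $\Box$

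Put $\omega=\sigma-\iota b\rho=\pm\Lambda_i/d_i^2$. For Player $i$, assumptions (H3) and (5) become, respectively,

$$
\rho(T)+\iota G_0>0,\qquad\qquad |\rho|_\beta(t)<L_\beta|\omega(t)|\quad(0\le t\le T).\tag{8}
$$

We call $J_\tau$ *coercive* if $J_\tau(v)\ge\delta\|v\|^2$ for some $\delta>0$ and all $v$.

## 3 Coercivity via a Riccati–Volterra system

This section is a variant of [5, Theorem 6.5]. We prove it directly because we need a terminal cost and bounds that survive the loss of coercivity. Only continuity of $\rho$ is used here.

For $s\le r$, define the continuous function
$$\Pi_0(r,s)=G_0k(T,r)k(T,s)+\int_r^Tq(t)k(t,r)k(t,s)\,dt,$$
where the first term is omitted if $\beta<1/2$. Consider the system

$$
\begin{gathered}
\Pi(r,s)=\Pi_0(r,s)-\int_r^T\frac{g(t,r)g(t,s)}{H(t)}\,dt,\\
g(t,s)=\sigma(t)k(t,s)+b(t)\Pi(t,s),\qquad H(t)=\rho(t)+\Pi(t,t).
\end{gathered}\tag{9}
$$

A *solution on $[\tau,T]$* is a continuous $\Pi$ on $\{\tau\le r\le T,\ 0\le s\le r\}$ that satisfies (9) with $H>0$.

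**Lemma 3.1.** *Let $\Pi$ be a solution on $[\tau,T]$, and let $\mathcal Gv(t)=\int_\tau^tg(t,s)\,dM(s)$. Then*

$$
J_\tau(v)=E\int_\tau^TH\,(v+H^{-1}\mathcal Gv)^2dt,\tag{10}
$$

$$
|\Pi(r,s)|+\int_s^T\frac{g(t,s)^2}{H(t)}\,dt\le C,\qquad \tau\le s\le r\le T,\tag{11}
$$

*where $C$ depends only on $\max|\rho|$ and $\max|\Pi_0|$.*

*If $J_\tau\ge\delta\|\cdot\|^2$ with $\delta>0$, then $H\ge\delta$. Conversely, if $H\ge\delta>0$, then $J_\tau$ is coercive, with a constant depending only on $\delta$ and bounds for the coefficients.*

**Proof.** For deterministic $\psi\in L^2(\tau,t)$ with $E\int_\tau^t\psi^2v^2dr<\infty$, Itô's formula gives

$$
E\Big(\int_\tau^t\psi\,dM\Big)^2=E\int_\tau^t\Big[\psi(r)^2v(r)^2+2\psi(r)b(r)v(r)\int_\tau^r\psi\,dM\Big]dr .
$$

Apply this to $k(t,\cdot)$ and $g(t,\cdot)$ for almost every $t$, and to $k(T,\cdot)$ if $G_0\ne0$. The kernels are $O((t-s)^{\beta_0-1/2})$, so Fubini's theorem applies and gives

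$$
G_0EX(T)^2+E\int_\tau^T\Big[qX^2-\frac{(\mathcal Gv)^2}H\Big]dt
=E\int_\tau^T\Big[\Pi(r,r)v^2+2bv\int_\tau^r\Pi(r,s)\,dM(s)\Big]dr .
$$

Substitution in (6) proves (10). Since $H>0$, we have $\int_s^Tg(t,s)^2H(t)^{-1}dt\le\rho(s)+\Pi_0(s,s)$. The Cauchy–Schwarz inequality then gives (11).

Suppose $J_\tau\ge\delta\|\cdot\|^2$, and solve $v+H^{-1}\mathcal Gv=\mathbf 1_{[r,r+h]}$. Lemma 2.1 gives $\|v\|^2\ge h(1-o(1))$ as $h\downarrow0$, while (10) gives $J_\tau(v)=\int_r^{r+h}H\,dt$. Hence $H\ge\delta$. The converse follows from (10), (11) and Lemma 2.1. $\Box$

**Lemma 3.2.** *Suppose $\rho(T)+\iota G_0>0$. Then (9) has a solution on some interval $[T_1,T]$ with $T_1<T$. If $J_\tau$ is coercive, it has a solution on $[\tau,T]$.*

**Proof.** Suppose a solution is known for $r\ge r_0$. Initially $r_0=T$, $\Pi(T,s)=\Pi_0(T,s)$ and $H(T)>0$. For $r\in[r_0-h,r_0]$, the right side of the first equation in (9) is a known continuous function minus an integral over $[r,r_0]$. On a small ball about the known function, this integral and its Lipschitz constant in $\Pi$ are $O(h^{2\beta_0})$. The contraction principle therefore extends the solution.

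Now let $J_\tau\ge\delta\|\cdot\|^2$, and suppose the solution exists for $r>r_1\ge\tau$. By Lemma 3.1, $H\ge\delta$ there. By (9), (11) and Cauchy–Schwarz,
$$\Pi(r,s)^2\le C_\delta\Big(1+\int_r^T\Pi(t,s)^2dt\Big),\qquad r>r_1,\quad 0\le s\le r.$$
Gronwall's lemma bounds $\Pi$. Equation (9) then extends $\Pi$ continuously to $r=r_1$, with $H(r_1)\ge\delta$. The continuation thus reaches $\tau$. $\Box$

## 4 A Loewner equation with memory

For a compactly supported positive measure $\nu$, write
$$I^\alpha\nu(s)=\frac1{\Gamma(\alpha)}\int(t-s)_+^{\alpha-1}\,d\nu(t),$$
where $x_+^p=0$ for $x\le0$. We say that $\nu$ has *growth constant* $N$ if $\nu([s,s+\delta])\le N\delta^{1-\beta}$ for all $s$ and all $\delta>0$. Dyadic decomposition then gives

$$
\begin{aligned}
\int_s^{s+\delta}(t-s)^p\,d\nu&\le C_pN\delta^{p+1-\beta}\qquad(p>\beta-1),\\
\int_{s+\delta}^\infty(t-s)^p\,d\nu&\le C_pN\delta^{p+1-\beta}\qquad(p<\beta-1).
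\end{aligned}\tag{12}
$$

In particular, $[I^\alpha\nu]_\beta\le CN$. To see this for $s'=s+\delta$, use $p=\alpha-1$ on $t\le s'+\delta$. Beyond that point the two kernels differ by at most $C\delta(t-s')^{\alpha-2}$.

Equation (2) gives an estimate in the opposite direction.

**Lemma 4.1.** *Let $H>0$ and $\omega$ be continuous on $[\tau,T]$. Put $d\nu=\omega^2H^{-1}dt$ on $[\tau,T]$ and $f=H+I^\alpha\nu$. Then*
$$\nu([s,s+\delta])\le C(1+[f]_\beta)\,\delta^{1-\beta},\qquad [s,s+\delta]\subset[\tau,T],$$
*where $C$ depends only on $\beta$ and $\max|\omega|$. If $\beta<1/2$, the seminorm is taken on $[\tau,T]$. If $\beta\ge1/2$, we require $s-2\delta\ge\tau$ and take it on $[s-2\delta,s+\delta]$.*

**Proof.** Put $F=I^\alpha\nu$, $B=1+[f]_\beta$ and $s'=s+\delta$. Let $r$ be the largest point of $[s,s']$ with $H(r)\le\delta^\beta$, and take $r=s$ if there is none. On $(r,s']$ the density of $\nu$ is at most $C\delta^{-\beta}$.

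Let $\beta\ge1/2$. It remains to bound $\nu([s,r])$ when $r>s$. Since $x_+^{\alpha-1}$ is nondecreasing,
$$\frac{\delta^{\alpha-1}}{\Gamma(\alpha)}\,\nu([s,r])\le F(r-2\delta)-F(r)\le f(r-2\delta)-f(r)+H(r)\le CB\delta^\beta .$$

Let $\beta<1/2$. Since $x^{\alpha-1}$ decreases,
$$F(r)-F(s')\le C\int_r^{s'}(t-r)^{\alpha-1}d\nu\le C\delta^\beta.$$
If $r>s$, then also $F(s)-F(r)\le f(s)-f(r)+H(r)\le B\delta^\beta$. As $F=0$ on $[T,\infty)$, we obtain the one-sided bound
$$F(s)-F(s')\le CB(s'-s)^\beta\qquad\text{for all }s'>s\ge\tau.$$

By Fubini's theorem, $\Gamma(1-\alpha)\nu([s,T])=\int_0^\infty x^{-\alpha}F(s+x)\,dx$. The function $\chi(x)=x^{-\alpha}-(x-\delta)_+^{-\alpha}$ is positive on $(0,\delta)$, negative on $(\delta,\infty)$, and has integral zero. Therefore

$$
\begin{aligned}
\Gamma(1-\alpha)\,\nu([s,s+\delta])&=\int_0^\infty[F(s+x)-F(s+\delta)]\chi(x)\,dx\\
&\le CB\int_0^\infty|x-\delta|^\beta|\chi(x)|\,dx\le CB\delta^{1-\beta}.\qquad\Box
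\end{aligned}
$$

We shall use three beta integrals, absolutely convergent for $\max\{0,\alpha-1\}<\theta<1$:

$$
\begin{aligned}
\frac1{\Gamma(\alpha)}\int_0^\infty\frac{(1-x)_+^{\alpha-1}-1}{x^{1+\theta}}\,dx&=\frac{\Gamma(-\theta)}{\Gamma(\alpha-\theta)},\\
\frac1{\Gamma(\alpha)}\int_0^\infty\frac{(1+x)^{\alpha-1}-1}{x^{1+\theta}}\,dx&=\frac{\sin\pi\alpha}{\pi}\,\Gamma(-\theta)\Gamma(1+\theta-\alpha),\\
\frac1{\Gamma(\alpha)}\int_1^\infty\frac{(x-1)^{\alpha-1}}{x^{1+\theta}}\,dx&=\frac{\Gamma(1+\theta-\alpha)}{\Gamma(1+\theta)} .
\end{aligned}\tag{13}
$$

At $\theta=\beta$ their values are $-\gamma$, $-2\gamma\cos\pi\beta$ and $\gamma$. The half-angle formulas and (1) give

$$
L_\beta=\sqrt\gamma\,\Big(2-\frac{2\cos\pi\beta}{x_\beta}\Big).\tag{14}
$$

The following is the main result of this section.

**Theorem 4.1.** *Let $0<\beta<1$. Let $H\ge0$ and $\omega$ be continuous on $[-r,r]$, with $\omega$ nowhere zero, $H(0)=0$, and $H>0$ on $(0,r]$. Let $\nu$ be a measure on $[-r,r]$ with a finite growth constant and $H\,d\nu=\omega^2dt$. Then $f=H+I^\alpha\nu$ satisfies*
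$$|f|_\beta(0)\ge L_\beta|\omega(0)|.$$

**Proof.** Dividing $H,\nu,\omega$ by $|\omega(0)|$, we may assume $\omega(0)^2=1$. We may also assume that $L=|f|_\beta(0)$ is finite. Put $F=I^\alpha\nu$. Then $F$ is $\beta$-Hölder, so $H(x)=O(|x|^\beta)$.

*Step 1: averaging over scales.* For small $\eta>0$, let
$$\langle\psi\rangle_\eta=\eta\int_0^r\psi(x)\,x^{-1-\beta+\eta}dx.$$
For continuous $\psi=O(x^\beta)$ we have $\limsup_{\eta\downarrow0}\langle\psi\rangle_\eta\le\limsup_{x\downarrow0}\psi(x)/x^\beta$. The quantities
$$\langle H(\pm x)\rangle_\eta,\qquad\qquad \eta\int_{\pm t>0}|t|^{\beta-1+\eta}\,d\nu(t)$$
are bounded, the latter by dyadic decomposition. Pass to a sequence $\eta\downarrow0$ along which they converge, to $h_\pm$ and $m_\pm$ respectively.

Since $H\,d\nu=\omega^2dt$, we have $H>0$ almost everywhere and $d\nu\ge\omega^2H^{-1}dt$. By Cauchy–Schwarz,
$$h_\pm m_\pm\ge\lim\Big(\eta\int_0^r|\omega(\pm x)|x^{\eta-1}dx\Big)^2=1 .$$

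Apply Fubini's theorem and (13) with $\theta=\beta-\eta$. The region $x>r$ contributes $O(\eta)$, because $F(\pm x)=O(1+x^{\alpha-1})$ there and $\alpha-1<\beta$. We obtain
$$\langle F(x)-F(0)\rangle_\eta\to-\gamma m_+,\qquad \langle F(-x)-F(0)\rangle_\eta\to\gamma m_--2\gamma m_+\cos\pi\beta .$$

Put $y=\sqrt\gamma\,m_+>0$. Averaging $f(\pm x)-f(0)$ gives

$$
L\ge h_+-\gamma m_+\ge\sqrt\gamma\,(y^{-1}-y),\tag{15}
$$

$$
L\ge h_-+\gamma m_--2\gamma m_+\cos\pi\beta\ge\sqrt\gamma\,(2-2y\cos\pi\beta).\tag{16}
$$

If $\beta=1/2$, then (16) is the assertion. If $\beta>1/2$, the right side of (15) decreases in $y$ and that of (16) increases. Both equal $L_\beta$ at $y=1/x_\beta$, so $L\ge L_\beta$.

If $\beta<1/2$, the right side of (16) decreases in $y$. The same crossing argument applies once we prove

$$
L\ge\sqrt\gamma\,(y-y^{-1}).\tag{17}
$$

*Step 2: a fractional differential inequality.* Let $\beta<1/2$. To prove (17), it suffices to show that $\gamma m_+\le\zeta$ for every $\zeta>0$ with $\zeta-\gamma/\zeta>L$. Fix such a $\zeta$.

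On $(0,\infty)$ the measure $\nu$ has density $w=\omega^2H^{-1}\mathbf 1_{(0,r]}$. Define
$$\mathcal D\psi(x)=\lim_{h\downarrow0}\frac{\alpha}{\Gamma(1-\alpha)}\int_{x+h}^\infty\frac{\psi(t)-\psi(x)}{(t-x)^{1+\alpha}}\,dt .$$
For $0<x<r$ we have

$$
\mathcal DF(x)=-w(x),\qquad \mathcal D(x^\beta)=\gamma^{-1}x^{-\beta},\qquad F(x+h)-F(x)=o(h^\alpha)\quad(h\downarrow0).\tag{18}
$$

The first formula is Marchaud's inversion formula. Precisely, by [11, §6.1] the truncated expression for $\mathcal DF(x)$ equals $-\int_0^\infty\mathcal K(z)w(x+hz)\,dz$, where $\mathcal K(z)=\frac{\sin\pi\alpha}{\pi z}[z^\alpha-(z-1)_+^\alpha]$ is a probability density. The second formula is a beta integral. For the third, write
$$F(x+h)-F(x)=\frac{h^\alpha}{\Gamma(\alpha)}\int_0^\infty\big[(z-1)_+^{\alpha-1}-z^{\alpha-1}\big]w(x+hz)\,dz.$$
The bracket is integrable with integral zero, and $w$ is bounded on $[x,\infty)$ and continuous at $x$.

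Choose $L'\in(L,\zeta-\gamma/\zeta)$. Then choose $\delta>0$ and $x_0\in(0,r)$ so that, on $(0,x_0]$,
$$f(x)-f(0)\ge-L'x^\beta,\qquad \frac{\omega(x)^2}{\zeta-L'}\le\frac\zeta\gamma-\delta .$$
Put $Y(x)=F(0)-F(x)-\zeta x^\beta$. If $x\le x_0$ and $Y(x)\ge0$, then
$$H(x)=f(x)-f(0)+F(0)-F(x)\ge(\zeta-L')x^\beta.$$
Hence (18) gives

$$
\mathcal DY(x)=w(x)-\frac\zeta\gamma x^{-\beta}\le-\delta x^{-\beta}\qquad\text{whenever }0<x\le x_0\text{ and }Y(x)\ge0 .\tag{19}
$$

*Step 3: the maximum principle.* For $\lambda\ge0$, let
$$\Psi_\lambda(x)=\int_x^{x_0}(Y(t)-\lambda)\,t^{-1-\beta}dt.$$
We claim that $\Psi_0$ is bounded above on $(0,x_0]$. Suppose it is not.

For $\lambda>0$ we have $\Psi_\lambda(0+)=-\infty$, since $Y(t)=O(t^\beta)$. Thus $\Psi_\lambda$ attains its maximum at some $\xi=\xi_\lambda\in(0,x_0]$. As $\lambda\downarrow0$ these maxima tend to infinity. Since $\Psi_\lambda\le\Psi_0$, it follows that $\xi\to0$. For small $\lambda$, therefore, $Y(\xi)=\lambda$ and
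$$A(t):=\int_\xi^t(Y(z)-Y(\xi))\,z^{-1-\beta}dz=\Psi_\lambda(\xi)-\Psi_\lambda(t)\ge0,\qquad\xi\le t\le x_0 .$$

The function $p(t)=t^{1+\beta}(t-\xi)^{-1-\alpha}$ is decreasing on $(\xi,\infty)$. Integration by parts gives
$$\int_{\xi+h}^{x_0}\frac{Y(t)-Y(\xi)}{(t-\xi)^{1+\alpha}}\,dt=\int_{\xi+h}^{x_0}A'p\,dt\ge-A(\xi+h)\,p(\xi+h).$$
By (18), $A(\xi+h)=o(h^{1+\alpha})$, so the right side tends to zero with $h$. The integral over $t>x_0$ stays bounded as $\lambda\downarrow0$. Hence $\mathcal DY(\xi)\ge-C$. This contradicts (19) as $\xi\to0$, and the claim follows.

A further integration by parts gives
$$\eta\int_0^{x_0}Y(x)\,x^{-1-\beta+\eta}dx=\eta^2\int_0^{x_0}\Psi_0(x)\,x^{\eta-1}dx\le\eta\,x_0^\eta\sup\Psi_0\longrightarrow0 .$$
By Step 1 the left side tends to $\gamma m_+-\zeta$. This proves (17) and the theorem. $\Box$

## 5 Jacobi's theorem for the integral game

### 5.1 Existence of saddle points on shorter intervals

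Assume (H1)–(H3) and (5), and use the normal form of either player. Suppose $J_{\tau_0}\ge0$, and fix
$$\tau_0<\tau_1<\tau<T_1<T_2<T.$$
By Lemmas 3.1 and 3.2, we may take $T_1$ so that $J_{T_1}\ge\delta_0\|\cdot\|^2$ for some $\delta_0>0$.

For $0<\varepsilon\le1$, the same lemmas give a solution of (9) on $[\tau_0,T]$ with $\rho$ replaced by $\rho+\varepsilon$. Its effective weight satisfies $H_\varepsilon\ge\varepsilon$ everywhere and $H_\varepsilon\ge\delta_0$ on $[T_1,T]$. We suppress $\varepsilon$ in $\Pi$ and $g$. Put $d\mu=dt/H_\varepsilon$, $\nu_\varepsilon=\omega^2\mu$, and

$$
\begin{aligned}
e_\varepsilon(s)&=H_\varepsilon(s)+I^\alpha\nu_\varepsilon(s)-\rho(s)\\
&=\varepsilon+\Pi_0(s,s)-\int_s^T\big[g(t,s)^2-\omega(t)^2k_\beta(t-s)^2\big]d\mu(t).
\end{aligned}\tag{20}
$$

Thus $e_\varepsilon$ is the error in equation (2). All constants below are independent of $\varepsilon$.

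**Lemma 5.1.** *The restrictions of $\nu_\varepsilon$ to $[\tau_1,T]$ have a common growth constant. For some $\theta>\beta$, the functions $e_\varepsilon$ are bounded in $C^{0,\theta}[\tau_1,T_2]$.*

**Proof.** By (8), $|\omega|$ is bounded away from zero.

*Case 1: $\beta<1/2$.* Here $\omega=\sigma$ and $G_0=0$. Write $g=\sigma k_\beta+j$, where $j=\sigma(k-k_\beta)+b\Pi$. By (7) and (11), $j$ is bounded for $\tau_0\le s<t\le T$. Hence $g(t,s)^2\ge C^{-1}(t-s)^{\alpha-1}$ when $t-s$ is below a fixed small number. By (11),

$$
\mu([\tau_0,T])+\sup_{s\ge\tau_0}\int_s^T(t-s)^{\alpha-1}d\mu\le C .\tag{21}
$$

Let $N$ be one plus the least growth constant of $\mu$. It is finite because $H_\varepsilon\ge\varepsilon$. Fix $\tau_0\le s<s'=s+\delta\le T$, and write $\Delta\psi(t)=\psi(t,s)-\psi(t,s')$ for $t>s'$. By (7),

$$
\begin{gathered}
|\Delta k|+|\Delta k_\beta|\le C\min\{(t-s')^{\beta-1/2},\ \delta(t-s')^{\beta-3/2}\}\le C\delta^{1/2}(t-s')^{\beta-1},\\
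|\Delta(k-k_\beta)|\le C\delta^{1/2}(t-s')^{\beta-1/2}.
\end{gathered}\tag{22}
$$

For $r>s'$, equations (9), (11) and Cauchy–Schwarz give
$$|\Delta\Pi(r)|\le C\int_r^T(t-r)^{\beta-1/2}|\Delta k(t)|\,(dt+d\mu)+C\Phi(r)^{1/2},\qquad\Phi(r)=\int_r^T|\Delta\Pi|^2d\mu .$$
Split the first integral at $t-r=r-s'$. By (12) and (22), it is at most $CN\delta^{1/2}(r-s')^{\beta-1/2}$. Squaring, integrating against $\mu$ and using (21), we get
$$\Phi(r)\le CN^2\delta+C\int_r^T\Phi\,d\mu.$$
Gronwall's lemma and (21) give $\Phi(s')\le CN^2\delta$. With (21) and (22), this yields $\int_{s'}^T|\Delta j|^2d\mu\le CN^2\delta$.

The integral in (20) is $\int_s^T(2\sigma k_\beta j+j^2)\,d\mu$. Its increment between $s$ and $s'$ is at most
$$C\int_s^{s'}(t-s)^{\beta-1/2}d\mu+C\int_{s'}^T|\Delta k_\beta|\,d\mu+C\int_{s'}^T(t-s')^{\beta-1/2}|\Delta j|\,d\mu\le CN\delta^{1/2}.$$
Here we used (12) for the first two terms and Cauchy–Schwarz for the third.

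By (22), $s\mapsto\Pi_0(s,s)$ is $\alpha$-Hölder. By (21), $e_\varepsilon$ is bounded. With $\theta=\min\{\alpha,\frac12\}>\beta$, we conclude that
$$|e_\varepsilon(s)-e_\varepsilon(s')|\le C\min\{1,N\delta^\theta\}\le CN^{\beta/\theta}\delta^\beta .$$
Lemma 4.1, with $f=\rho+e_\varepsilon$, now gives $N\le CN^{\beta/\theta}$. Thus $N\le C$, and both assertions follow.

*Case 2: $\beta\ge1/2$ and $b=0$.* Here $g=\sigma k$ and $\omega=\sigma$. Fix a small $h<\tau_1-\tau_0$. By (7), $g(t,s)^2\ge C^{-1}$ for $h\le t-s\le2h$. Hence (11) gives $\mu([\tau_0+h,T])\le C$.

Again by (7), the function $k^2-k_\beta^2$, extended by zero to $t\le s$, is Lipschitz in $s$, uniformly in $t$. Also $\Pi_0(s,s)$ is Lipschitz for $s\le T_2$. Thus $e_\varepsilon$ has bounded Lipschitz norm on $[\tau_0+h,T_2]$.

Lemma 4.1 gives the growth bound for short intervals in $[\tau_1,T_2]$. On $[T_1,T]$ the bound follows from $H_\varepsilon\ge\delta_0$. Any other interval in $[\tau_1,T]$ is a union of a bounded number of these.

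*Case 3: $\beta=1/2$ and $\ell\equiv1$.* Here $k(t,s)=\exp\int_s^ta_0$. For $s\le r$, the function $t\mapsto\Pi(t,s)-\Pi(t,r)k(r,s)$ solves a homogeneous linear Volterra equation on $[r,T]$, so it vanishes. Hence $\Pi(r,s)=P(r)k(r,s)$ with $P(r)=\Pi(r,r)$, and
$$P'=-2a_0P-q+\frac{(\sigma+bP)^2}{H_\varepsilon}.$$
We have $\sigma+bP=\omega+b(H_\varepsilon-\varepsilon)$ and $0\le H_\varepsilon-\varepsilon\le H_\varepsilon\le C$. Therefore $e_\varepsilon'=P'-\omega^2/H_\varepsilon$ is bounded, and $e_\varepsilon(T)=\varepsilon+G_0$. The growth bound follows as in Case 2. $\Box$

**Theorem 5.1.** *Assume (H1)–(H3) and (5), and let $0\le\tau_0<\tau<T$. If $\Theta^{\tau_0}_{11}\ge0$, then $\Theta^\tau_{11}\ge\delta I$ for some $\delta>0$. If $\Theta^{\tau_0}_{22}\le0$, then $\Theta^\tau_{22}\le-\delta I$ for some $\delta>0$.*

**Proof.** By Lemma 2.2, it suffices to prove that $J_\tau$ is coercive. By Lemma 5.1 and (20), the functions $H_\varepsilon$ are bounded in $C^\beta[\tau_1,T_2]$. Choose a sequence $\varepsilon\downarrow0$ along which $H_\varepsilon\to H$ and $e_\varepsilon\to e$ uniformly there, and $\nu_\varepsilon\to\nu$ weakly on $[\tau_1,T]$.

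The measure $\nu$ has a finite growth constant, and $e\in C^{0,\theta}$. By (12), the interval $[s,s+h]$ contributes $O(h^\beta)$ to $I^\alpha\nu_\varepsilon(s)$, uniformly in $\varepsilon$. Hence $I^\alpha\nu_\varepsilon\to I^\alpha\nu$ pointwise on $(\tau_1,T_2)$. On this interval we obtain
$$H\ge0,\qquad H\,d\nu=\omega^2dt,\qquad H+I^\alpha\nu=\rho+e .$$

Suppose $H$ has a zero in $[\tau,T_2]$, and let $t_0$ be the largest one. Then $t_0<T_1$. Restricting $\nu$ to a small interval about $t_0$ changes $I^\alpha\nu$ near $t_0$ by a smooth function. Since $\theta>\beta$, Theorem 4.1 gives $|\rho|_\beta(t_0)\ge L_\beta|\omega(t_0)|$. This contradicts (8).

Thus, for small $\varepsilon$ in our sequence, $H_\varepsilon$ has a common positive lower bound on $[\tau,T]$. Lemma 3.1 gives $J_\tau(v)+\varepsilon\|v\|^2\ge\delta\|v\|^2$, with $\delta>0$ independent of $\varepsilon$. Let $\varepsilon\downarrow0$. $\Box$

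**Theorem 5.2.** *Assume (H1)–(H3) and (5). There is a time $\tau^*\in[0,T)$ with the following properties.*

1. *If $0\le\tau<\tau^*$, the game on $[\tau,T]$ has no saddle point, whatever the free term.*
2. *If $\tau^*<\tau<T$, then $\Theta^\tau$ has a bounded inverse. For every free term $\varphi$, the game has the unique saddle point $\hat u=-(\Theta^\tau)^{-1}\Theta_1^\tau\varphi$.*

*In particular, if the game on $[0,T]$ has a saddle point for one free term, then every game on $[\tau,T]$, $0<\tau<T$, has a unique saddle point for every free term.*

**Proof.** Let $\tau^*$ be the infimum of the times $\tau\in[0,T)$ with $\Theta^\tau_{11}\ge0$ and $\Theta^\tau_{22}\le0$. By Lemmas 3.1 and 3.2, $\tau^*<T$. Proposition 2.1 gives the first assertion.

For $\tau>\tau^*$, Theorem 5.1 gives
$$\langle\Theta^\tau u,(u_1,-u_2)\rangle=\langle\Theta^\tau_{11}u_1,u_1\rangle-\langle\Theta^\tau_{22}u_2,u_2\rangle\ge\delta\|u\|^2 .$$
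Thus $\|\Theta^\tau u\|\ge\delta\|u\|$. Since $\Theta^\tau$ is self-adjoint, it is invertible, and Proposition 2.1 applies. Finally, a saddle point on $[0,T]$ forces $\tau^*=0$. $\Box$

For bounded kernels, [15, Theorem 4.2] identifies the equation $\Theta^\tau u+\Theta_1^\tau\varphi=0$ with a coupled FBSVIE. Under the hypotheses of Theorem 5.2, its solvability therefore follows from convexity-concavity, except possibly at the single initial time $\tau^*$.

### 5.2 Sharpness and further considerations

For $\beta=1/2$, the next construction contains Lind's square-root example [7].

**Theorem 5.3.** *Let $0<\beta<1$ and $0<t_0<T$. There is a game satisfying (H1)–(H3), with $R_{11}>0>R_{22}$ and $\Lambda_1=\Lambda_2\equiv1$, such that*
$$|R_{ii}|_\beta(t_0)=L_\beta,\qquad |R_{ii}|_\beta(t)=0\quad(t\ne t_0),\qquad i=1,2.$$
*This game is convex-concave on $[0,T]$. Yet, for every $\tau\in[0,t_0]$, the free terms for which the game on $[\tau,T]$ has a saddle point form a meagre subspace of $L^2_{\mathcal F}[\tau,T]$.*

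**Proof.** For $x\ge0$, define
$$H(t_0+x)=\sqrt\gamma\,x_\beta\,x^\beta,\qquad H(t_0-x)=\sqrt\gamma\,x^\beta .$$
Let $d\nu=dt/H$ on $[0,T]$, and put $\rho=H+I^\alpha\nu$. Then $\rho>0$ on $[0,T]$. Consider
$$\widetilde F(s)=\frac1{\Gamma(\alpha)}\int_{\mathbb R}\big[(t-s)_+^{\alpha-1}-(t-t_0)_+^{\alpha-1}\big]\frac{dt}{H(t)} .$$
The substitution $|t-t_0|=|s-t_0|/z$ reduces this to the integrals (13) with $\theta=\beta$. Using (14), we find
$$(H+\widetilde F)(t_0+x)=\sqrt\gamma\,(x_\beta-x_\beta^{-1})\,x^\beta,\qquad (H+\widetilde F)(t_0-x)=L_\beta x^\beta .$$
On $[0,T]$, the function $\rho$ differs from $H+\widetilde F$ by a constant and by the part of the integral over $t>T$. That part is Hölder of order $\min\{\alpha,1\}>\beta$. Hence $\rho\in C^\beta$, and $|\rho|_\beta$ equals $L_\beta$ at $t_0$ and zero elsewhere.

Put $v=u_1+u_2$, and take the state and cost
$$X(t)=\varphi(t)+\int_\tau^tk_\beta(t-s)v(s)\,dW(s),\qquad E\int_\tau^T[\rho v^2+2Xv-\lambda u_2^2]\,dt .$$
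Then $R_{11}=\rho$, $R_{22}=\rho-\lambda$, $\Lambda_i\equiv1$ and $\Theta^\tau_{22}=\Theta^\tau_{11}-\lambda I$. For large $\lambda$, both $R_{22}$ and $\Theta^\tau_{22}$ are negative, and (H1)–(H3) hold.

For $\varphi=0$, the Itô isometry gives $E\int_\tau^T X^2H^{-1}dt=E\int_\tau^T v^2\,I^\alpha\nu\,dt$. Therefore
$$\langle\Theta^\tau_{11}v,v\rangle=E\int_\tau^TH\,(v+X/H)^2dt\ge0 .$$
On every interval $[\tau',T]$ with $\tau'>t_0$, system (9) has a solution with this $H$ and with $g=k_\beta$. Since $H(t_0+)=0$, Lemma 3.1 shows that $\Theta^\tau_{11}$ is not coercive for $\tau\le t_0$. A surjective nonnegative self-adjoint operator is coercive. So the range of $\Theta^\tau_{11}$ is proper, and it is meagre by the open mapping theorem.

For general $\varphi$, the cost is $\langle\Theta^\tau_{11}v,v\rangle+2\langle\varphi,v\rangle-\lambda\|u_2\|^2$. By Proposition 2.1, a saddle point exists exactly when $\varphi$ lies in that range. $\Box$

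**Remark 5.1.** Assumption (H2) cannot simply be omitted from Theorem 5.1. Take $\beta=1/2$, $a=c=Q=S_1=0$, $d_1=R_{11}=1$ and a large constant $b_1$. Choose $\ell$ with $\ell(T,s)=0$ for $s\le t_0$. The map $\mathcal L:u_1\mapsto X(T)$ then depends only on $u_1|_{[t_0,T]}$, and $\|\mathcal L\|>1$. With $G=-\|\mathcal L\|^{-2}$, Player 1 satisfies (H1), (H3) and (5). The operator $\Theta^0_{11}$ is nonnegative, but $\Theta^\tau_{11}$ is not coercive for any $\tau\le t_0$.

We close with a case in which the correspondence with Loewner's equation is exact and needs no Hölder assumption. In (6), take $\beta=1/2$, $k\equiv1$, $b=q=0$, $\sigma=\sqrt2$ and $\rho=-U$, with $U$ continuous. Write $J^G_\tau$ for the functional with terminal weight $G$. System (9) becomes

$$
P'(t)=\frac2{P(t)-U(t)},\qquad P(T)=G,\qquad H=P-U .\tag{23}
$$

**Proposition 5.1.** *The following are equivalent.*

1. *For all $G\in\mathbb R$ and $0\le\tau_0<\tau<T$, if $J^G_{\tau_0}\ge0$, then $J^G_\tau$ is coercive.*
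2. *No solution of $P'=2/(P-U)$ that starts above $U$ at a time in $[0,T)$ collides with $U$ by time $T$.*

*If $U=\sqrt\kappa B$ is a frozen path of a Brownian motion independent of $W$, these properties hold almost surely for $0<\kappa\le4$ and fail almost surely for $\kappa>4$.*

**Proof.** Testing with $v=\mathbf 1_{[T-h,T]}$ shows that coercivity requires $G>U(T)$. By Section 3, $J^G_\tau$ is therefore coercive exactly when the solution of (23) stays above $U$ on $[\tau,T]$. The Itô isometry gives $J^G_\tau+\varepsilon\|\cdot\|^2=J^{G+\varepsilon}_\tau$.

Assume the second property, and let $J^G_{\tau_0}\ge0$. As $\varepsilon\downarrow0$, the solutions $P_\varepsilon$ with terminal value $G+\varepsilon$ decrease to some $P_0\ge U$ on $[\tau_0,T]$. Since
$$\int_{\tau_0}^T\frac{2\,dt}{P_\varepsilon-U}\le G+\varepsilon-U(\tau_0),$$
we have $P_0(s)>U(s)$ for some $s\in(\tau_0,\tau)$. The forward solution from $P_0(s)$ stays above $U$ and below every $P_\varepsilon$. Lemma 3.1 then shows that $J^G_\tau$ is coercive.

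Suppose instead that a solution starting above $U$ at time $\tau_0$ collides. Write $P^x$ for the solution with $P^x(\tau_0)=x>U(\tau_0)$. By comparison and continuous dependence, the values $x$ without a collision form a half-line $(x_*,\infty)$ with $x_*>U(\tau_0)$. Let $t_0\in(\tau_0,T]$ be the collision time of $P^{x_*}$, and put $G=\lim_{x\downarrow x_*}P^x(T)$.

Then $J^G_{\tau_0}\ge0$, as a limit of nonnegative forms. If $J^G_\tau$ were coercive for some $\tau\in(\tau_0,t_0)$, Lemma 3.1 would give $P^x-U\ge\delta>0$ on $[\tau,T]$ for all $x>x_*$. Letting $x\downarrow x_*$ on $[\tau,t_0)$ contradicts the collision.

The last assertion follows from the standard Bessel argument for SLE [10]. For $U=\sqrt\kappa B$, the process $(P-U)/\sqrt\kappa$ is a Bessel process of dimension $1+4/\kappa$. If $\kappa\le4$, it almost surely avoids zero for all rational starting times and distances, and hence for all starting data by comparison. If $\kappa>4$, the probability of a collision before $T$ tends to one as the initial distance tends to zero. $\Box$
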